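\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}[lemma]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}

\title{Lying About Competence in Fluid Democracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning (FL) protocols based on fluid democracy let each client delegate to a neighbor that announces a better score. Nothing prevents a malicious client from inflating its score to attract honest votes. We determine how much of the vote such liars can capture when honest competences are placed at random on the network and each client picks a random better-looking neighbor. Under liquid and viscous democracy, an $O(\log d/d)$ fraction of liars can take the entire vote on any $d$-regular network. Under viscous-retained democracy with viscosity $\alpha\in(0,1)$, we prove that the best coalition of $\varepsilon n$ liars captures a share $\Theta_\alpha(\min\{\varepsilon^{1-\alpha},\varepsilon d^{\alpha}\})$ on \emph{every} $d$-regular network. As $d$ grows, we find the exact worst-case and best-case fractions of liars needed for a majority. At $\alpha=1/2$ these are $22.8\%$ and $25\%$, so the topology hardly matters. Finally, if the server collects updates only from the $k$ heaviest clients, where $n/d\ll k\ll n$, then $\Theta_\alpha(k)$ liars are necessary and sufficient for a majority.
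\end{abstract}

\section{Introduction}
\label{sec:intro}

Uploading model updates is a major cost in FL. Kesari and Kesari \cite{kesari} propose to reduce it with \emph{viscous-retained democracy}, in which a client passes a fraction $\alpha$ of the votes it holds to a more competent neighbor and keeps the rest. In their algorithm FedVRD, only clients whose weight exceeds a threshold upload. They measure robustness by the number of agents an adversary needs to outvote the honest clients, when the adversary arranges those agents in a subnetwork of its own.

FedVRD leaves a cheaper attack open. Its measure of competence is a similarity score that each client computes for itself and announces to its neighbors. A malicious client can announce a perfect score, and honest clients will then hand it their votes, together with the votes delegated to them. We ask how much of the vote a coalition can capture in this way, and how the answer depends on the network. Viscosity gives no immediate protection: it shrinks a vote by $\alpha$ per hop, but the number of clients within reach of a liar can grow by a factor close to the degree per hop.

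Our first contribution is a bound for arbitrary networks of minimum degree $d$. If a fraction $\eta$ of the honest clients' links lead to liars, then the expected captured part of an honest vote, averaged by degree, is at most
\[
\frac{\eta^{1-\alpha}-\eta}{1-\eta}+4d^{\alpha-1}.
\]
The main term and the order of the error are both best possible. No expansion or girth is assumed. When the number of liars in each neighborhood is bounded, we show that the clique is exactly the worst network.

Our second contribution concerns regular networks. We determine the largest share a coalition can capture, up to a factor depending only on $\alpha$, for every such network and every coalition size. For large degree we obtain the exact extremes of the breakdown point. It stays bounded away from zero, whereas those of liquid and viscous democracy tend to zero.

Our third contribution concerns the trade-off between upload cost and robustness, which \cite{kesari} explores on one network of 40 clients. Against liars, we prove that this trade-off is linear on all regular networks, once the budget is well above the number of clients who do not delegate.

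Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:capture} proves the bounds on captured votes. Section~\ref{sec:threshold} adds the upload threshold, and Section~\ref{sec:future} lists open questions.

\section{Related Work}
\label{sec:related}

The question comes from delegative voting, while the tools come from probability and extremal graph theory.

\subsection{Concentration and Manipulation of Delegated Votes}

Kahng et al.\ \cite{kahng} showed that concentration of weight can make liquid democracy less accurate than direct voting. Viscous democracy \cite{boldi,armstrong} damps votes along delegation paths. Grossi et al.\ \cite{grossi} identify the damped weight on a fixed delegation graph with a network centrality and characterize it axiomatically.

The closest results are for honest voters who can all see each other. G\"olz et al.\ \cite{golz} compute the expected weight of the first voter in a randomly growing delegation forest, and our calculation for the clique is a recursion of the same kind. Halpern et al.\ \cite{halpern} let each voter delegate with a fixed probability below one to a uniformly random more competent voter, and prove that the largest weight is sublinear. If that probability is $\alpha$, averaging over who delegates gives exactly the viscous-retained weights. Our bounds in expectation therefore also extend their model to networks, to whole coalitions and to false reports. Chatterjee et al.\ \cite{chatterjee} study which networks allow delegation to do no harm, again for truthful voters.

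Gersbach et al.\ \cite{gersbach} study delegation in the presence of misbehaving voters in a game with costly voting. Measuring an adversary by its links to honest nodes is standard in Sybil defense \cite{sybillimit}. We know of no earlier bound on the weight obtainable by overstating competence on a general network.

\subsection{Adaptive Walks and Tree Counting}

A path that repeatedly moves to a random better neighbor is known in evolutionary biology as a random adaptive walk \cite{macken,flyvbjerg}. With infinitely many neighbors, the values it visits are the records of an i.i.d.\ sequence \cite{park}. We borrow this viewpoint and use an exact form of it on arbitrary finite graphs. To handle an arbitrary placement of liars, we combine it with Sidorenko's inequality for trees \cite{sidorenko}. The process that arises embeds a tree one random unused neighbor at a time, as in the tree counts of Mubayi and Verstra\"ete \cite{mubayi}.

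\section{Model}
\label{sec:model}

We consider one round of delegation, with viscosity $\alpha\in(0,1)$.

\subsection{Clients and Ranks}

The $n$ clients are the vertices of a simple undirected graph $G=(V,E)$ of minimum degree at least $d\ge1$. We write $x\sim z$ for adjacency. A set $B$ of clients are \emph{liars}, and the clients in $H=V\setminus B$ are honest. Each honest client $v$ has a \emph{rank} $u_v\in(0,1)$, where smaller means more competent.

\begin{assumption}
\label{ass:random}
The graph $G$ and the set $B$ are fixed first. The honest ranks are then drawn independently and uniformly.
\end{assumption}

Only the order of the ranks matters. The assumption thus covers any list of distinct competences dealt to the honest clients in random order.

\subsection{Delegation Process}

Honest clients announce their true ranks. Each honest client then delegates to a neighbor chosen uniformly and independently among those that announced a better rank than its own. This is the choice rule of upward delegation in \cite{halpern}, restricted to neighbors. A client that does not delegate is a \emph{guru}, and an honest client is a guru only when it has no such neighbor.

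The \emph{inflow} of a client $x$ is $\sum_p\alpha^{|p|}$, summed over all delegation paths $p$ ending at $x$, including the path of length zero. In viscous-retained democracy \cite{kesari}, the \emph{weight} of a guru is its inflow, and the weight of any other client is $1-\alpha$ times its inflow. The weights sum to $n$. Viscous democracy gives weight only to gurus, and liquid democracy is the case $\alpha=1$.

\subsection{Adversary}

The liars see all honest ranks and may announce anything, including different ranks to different neighbors. Each may then delegate to a neighbor or to any other liar, provided that no cycle arises. We say that the liars \emph{boast} if they all announce a rank better than every honest rank and none delegates to an honest client.

\subsection{Share and Breakdown Point}

The \emph{share} $S(G,B)$ is the largest expected total weight that the liars can obtain in viscous-retained democracy, divided by $n$. The \emph{breakdown point} is
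\[
\varepsilon^*(G)=\min\{|B|/n: S(G,B)\ge1/2\}.
\]
One half is the critical share both for a weighted binary vote and for the weighted geometric median of model updates \cite{pillutla}.

\section{Vote Capture}
\label{sec:capture}

In this section the weights of all clients are counted. The main results are the following.
\begin{itemize}
\item Liquid and viscous democracy are captured by a vanishing fraction of liars (Lemma~\ref{lem:dom}).
\item In viscous-retained democracy, capture on any network is controlled by the fraction of links that lead to liars (Theorems~\ref{thm:local} and~\ref{thm:main}).
\item On regular networks, the largest share and the breakdown point are nearly independent of the topology (Theorems~\ref{thm:all} and~\ref{thm:break}).
\end{itemize}

\subsection{Delegation Paths as Records}

Give every client an independent uniformly random ordering of its neighbors, and let each honest client delegate to the first neighbor in its ordering that announced a better rank. This realizes the delegation process. For the analysis, give the liars independent uniform ranks as well. The \emph{reference forest} is the delegation graph that would result if everyone were honest.

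The \emph{exploration} from $v$ is a sequence of distinct \emph{probes} $z_1=v,z_2,\dots$, defined without reference to $B$. The \emph{leader} $x_j$ is the best-ranked of $z_1,\dots,z_j$. A client is \emph{fresh} if it has not yet been probed. The probe $z_{j+1}$ is the first fresh neighbor in the ordering of $x_j$, and the exploration stops if there is none. Since $x_j$ has at least $d-j+1$ fresh neighbors, there are at least $d+1$ probes. All other probed clients are worse than the leader, so the successive leaders form the path from $v$ in the reference forest.

Let $U_j=u_{z_j}$, and extend this sequence by independent uniform variables after the exploration stops. Let $I_j$ indicate that $U_j=\min(U_1,\dots,U_j)$, in which case $j$ is a \emph{record}. Put $R_j=I_1+\dots+I_j$ and $R_0=0$. Let $N$ be the number of probes before the first liar, with $N=\infty$ if no liar is probed. Define
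\[
c_v=\begin{cases}\alpha^{R_N}&N<\infty,\\0&N=\infty,\end{cases}
\qquad\qquad A=\sum_{v\in V}c_v .
\]
For fixed $(U_j)$, the value $c_v$ is nonincreasing in $N$.

\begin{lemma}
\label{lem:records}
\begin{enumerate}
\item[(a)] The $U_j$ are independent and uniform. Given the whole sequence $(U_i)$ and the probes $z_1,\dots,z_j$, the next probe is uniform among the fresh neighbors of $x_j$. The indicator $I_j$ has mean $1/j$ and is independent of $(I_1,\dots,I_{j-1},z_1,\dots,z_j)$.
\item[(b)] Whatever the liars do, their total weight is at most $A$. It equals $A$ if they boast. Hence $S(G,B)=\E A/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The rank of a fresh client has not been examined. We may therefore draw $(U_j)$ in advance, independently of the orderings, and give the $j$th probe the rank $U_j$. A client's ordering is first examined when it becomes leader, so it probes its fresh neighbors in uniformly random order. The probes $z_1,\dots,z_j$ are functions of the orderings and of $I_1,\dots,I_{j-1}$. The record indicators of an i.i.d.\ uniform sequence are independent with means $1/j$ \cite{renyi}.

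(b) Let $v$ be honest. Until a liar is probed, each leader has met only honest clients in its ordering. If $N=\infty$, the actual path from $v$ therefore avoids $B$. Otherwise it follows the leaders up to $x_N$, which takes $R_N-1$ hops, and needs at least one more hop to reach $B$. So at most $\alpha^{R_N}$ of the vote reaches $B$. If the liars boast, $x_N$ delegates to the liar $z_{N+1}$, and exactly this amount reaches $B$ and stays there. For $v\in B$ we have $c_v=1$.
\end{proof}

By part (a),
\[
\rho_j:=\E\alpha^{R_j}=\prod_{i=1}^j\frac{i-1+\alpha}{i},
\qquad \sum_{j\ge0}\rho_js^j=(1-s)^{-\alpha}\quad(0\le s<1).
\]
The sequence $\rho_j$ is decreasing. With $\sigma_j=\rho_0+\dots+\rho_{j-1}$, we have
\begin{equation}
\label{eq:rho}
\rho_j\le(j+1)^{\alpha-1},\qquad j^\alpha\le\sigma_j\le\tfrac87j^\alpha .
\end{equation}
The first bound follows from $1-(1-\alpha)/i\le(1+1/i)^{\alpha-1}$. For the others, write
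\[
\sigma_j=\prod_{i=1}^{j-1}\Bigl(1+\frac\alpha i\Bigr)=\frac{\Gamma(j+\alpha)}{\Gamma(1+\alpha)\Gamma(j)},
\]
and use $1+\alpha/i\ge(1+1/i)^\alpha$, $\Gamma(j+\alpha)\le j^\alpha\Gamma(j)$ and $\Gamma(1+\alpha)\ge7/8$. We also have, for $0<q\le1$,
\begin{equation}
\label{eq:geom}
\sum_{j=0}^dq(1-q)^j\rho_j\ge\bigl(1-(1-q)^{d+1}\bigr)q^{1-\alpha}.
\end{equation}
Indeed, the full series equals $q^{1-\alpha}$, and conditioning a geometric index on $j\le d$ can only increase the mean of $\rho_j$.

\subsection{Liquid and Viscous Democracy}

\begin{lemma}
\label{lem:dom}
On every graph of minimum degree $d$, some set of at most $n(1+\ln(d+1))/(d+1)$ liars obtains all the weight in both liquid and viscous democracy.
\end{lemma}

\begin{proof}
The graph has a dominating set of at most this size \cite[Theorem 1.2.2]{alon}. If its members boast, every honest client delegates, so all gurus are liars.
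\end{proof}

The same coalition shows why we need both sources of randomness in the model. If clients delegated to their \emph{best} neighbor, it would obtain a share of at least $\alpha$ in viscous-retained democracy. If the honest ranks were adversarial, it would obtain at least $\alpha/2$ on a regular bipartite graph: make one side better than the other, so that honest clients on the better side can delegate only to liars.

\subsection{Viscous-Retained Democracy on Arbitrary Networks}

We begin with liars that are sparse in every neighborhood. Here the worst case can be found exactly, for each individual vote.

\begin{theorem}
\label{thm:local}
Suppose that every honest client has at most $b$ liar neighbors, where $1\le b\le d$. Then every honest $v$ satisfies
\[
\E c_v\le\frac{(d+1)\rho_{d+1}/\rho_b-b}{d+1-b},
\]
with equality in the clique $K_{d+1}$ with $b$ liars.
\end{theorem}

\begin{proof}
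Condition on $(U_j)$. For $j\le d-b+1$, if the first $j$ probes are honest, the next is a liar with probability at most $b/(d-j+1)$. Equality holds in the clique. So $N$ is stochastically smallest there, and $\E c_v$ is largest.

In the clique, list the boasting liars first and then the honest clients from best to worst. Let $a_j$ be the expected average of $c$ over the first $j$ clients in the list, so that $a_b=1$. For $j\ge b$, the next client delegates uniformly to one of these $j$, which gives $(j+1)a_{j+1}=ja_j+\alpha a_j$. Hence $a_{d+1}=\rho_{d+1}/\rho_b$. Subtracting the liars' own votes and using symmetry gives the formula.
\end{proof}

An unrestricted adversary may crowd some neighborhoods and leave others alone. The next theorem shows that this gains almost nothing. Define
\[
g(\eta)=\sum_{j\ge1}\eta(1-\eta)^{j-1}\rho_j=\frac{\eta^{1-\alpha}-\eta}{1-\eta},\qquad g(1)=\alpha .
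\]
This function is continuous on $[0,1]$, and it is increasing because $\rho_j$ decreases. Let $\vol(H)=\sum_{v\in H}\deg v$ and $\pi(v)=\deg v/\vol(H)$.

\begin{theorem}
\label{thm:main}
Let $B\ne V$, and let $\eta$ be the number of edges between $H$ and $B$ divided by $\vol(H)$. Then
\[
\sum_{v\in H}\pi(v)\,\E c_v\le g(\eta)+4d^{\alpha-1}.
\]
If every honest client has the same fraction $\eta$ of liar neighbors, then $\E c_v\ge g(\eta)$ for all $v\in H$.
\end{theorem}

We use Sidorenko's inequality for trees \cite{sidorenko}. It states that if $X_1,X_2,\dots$ are i.i.d., $W$ is a bounded, symmetric, nonnegative function and $T$ is a tree on $\{1,\dots,j\}$, then
\begin{equation}
\label{eq:sid}
\E\prod_{\{a,b\}\in E(T)}W(X_a,X_b)\ge\bigl(\E W(X_1,X_2)\bigr)^{j-1}.
\end{equation}

\begin{proof}
The case $\eta=0$ is trivial, so let $\eta>0$. We first bound a process that forgets which clients it has probed, and then compare it with the exploration.

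\emph{Step 1: the forgetful process.} In state $(x,j)$, with $x\in H$ and $j\ge1$, probe a uniformly random neighbor $z$ of $x$. If $z\in B$, stop. Otherwise \emph{move} to $(z,j+1)$ with probability $1/(j+1)$, and go to $(x,j+1)$ with the remaining probability. The payoff is $\alpha^{1+\ell}$ if the process stops after $\ell$ moves, and zero if it never stops. The expected payoff $\Phi_j(x)\in[0,\alpha]$ is the average, over all $z\sim x$, of
\begin{equation}
\label{eq:a}
a(z)=\begin{cases}\alpha&z\in B,\\[2pt]
\dfrac{j\,\Phi_{j+1}(x)+\alpha\,\Phi_{j+1}(z)}{j+1}&z\in H.\end{cases}
\end{equation}

Start at $(v,1)$ with $v$ drawn from $\pi$, and count $v$ as the first probe. The coins that decide the moves have the law of $I_2,I_3,\dots$, and the payoff is $\alpha^{R_N}$ in the same notation as before. Condition on these coins. Join each index $i+1\le j$ to the last record in $\{1,\dots,i\}$, which gives a tree $T$ on $\{1,\dots,j\}$. Each probe is a uniform neighbor of the probe at its parent in $T$. On $(H,\pi)$, put
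\[
W(x,z)=\frac{\vol(H)\,\one[x\sim z]}{\deg x\,\deg z}.
\]
Then $W(x,z)\pi(z)=\one[x\sim z]/\deg x$. So the probability that the first $j$ probes are honest is the left side of \eqref{eq:sid}, and $\E W(X_1,X_2)=1-\eta$. It follows that $\Pr(N\ge j\mid\text{coins})\ge(1-\eta)^{j-1}$. The payoff is nonincreasing in $N$, so averaging over the coins gives
\begin{equation}
\label{eq:ideal}
\sum_{v\in H}\pi(v)\Phi_1(v)\le g(\eta).
\end{equation}

\emph{Step 2: comparison.} Return to the exploration from a fixed $v\in H$. Let $\mathcal F_j$ be generated by $z_1,\dots,z_j$ and $I_1,\dots,I_j$. For $1\le j\le d+1$, define
\[
M_j=\begin{cases}\alpha^{R_N}&N<j,\\ \alpha^{R_j-1}\Phi_j(x_j)&N\ge j,\end{cases}
\]
so that $M_1=\Phi_1(v)$.

Suppose that $j\le d$ and $N\ge j$, and take $x=x_j$ in \eqref{eq:a}. Let $a_{\rm new}$ be the average of $a$ over the fresh neighbors of $x_j$. By Lemma~\ref{lem:records}(a), $\E[M_{j+1}\mid\mathcal F_j]=\alpha^{R_j-1}a_{\rm new}$. The other $s\le j-1$ neighbors are all honest. If $s=0$, then $a_{\rm new}=\Phi_j(x_j)$. Otherwise, with $a_{\rm old}$ the average of $a$ over them,
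\[
a_{\rm new}-\Phi_j(x_j)=\frac{s}{\deg x_j}\,(a_{\rm new}-a_{\rm old}).
\]
All values of $a$ lie in $[0,\alpha]$, and its values at honest neighbors differ by at most $\alpha/(j+1)$. Hence
\[
a_{\rm new}-a_{\rm old}\le\alpha\Bigl(\Pr(N=j\mid\mathcal F_j)+\frac1{j+1}\Bigr).
\]
Since $M_{j+1}=M_j$ when $N<j$, we obtain
\[
\E[M_{j+1}-M_j]\le\frac1d\,\E\bigl[\alpha^{R_j}\,(j\one[N=j]+1)\bigr].
\]
As $R_j$ is nondecreasing, $\sum_{j=1}^dj\alpha^{R_j}\one[N=j]\le\sum_{j=1}^d\alpha^{R_j}$. Summing over $j\le d$ therefore gives $\E M_{d+1}\le\Phi_1(v)+2\sigma_d/d$. Finally, $c_v\le M_{d+1}+\alpha^{R_{d+1}}$, so \eqref{eq:rho} yields
\[
\E c_v\le\Phi_1(v)+2\sigma_d/d+\rho_{d+1}\le\Phi_1(v)+4d^{\alpha-1}.
\]
Together with \eqref{eq:ideal}, this proves the upper bound.

\emph{Step 3: the lower bound.} Until a liar is probed, all liar neighbors of the leader are fresh. Under the stated hypothesis the exploration therefore continues, and given $(U_j)$ each probe finds a liar with probability at least $\eta$. Thus $\Pr(N\ge j\mid(U_i))\le(1-\eta)^{j-1}$, and $\E c_v\ge g(\eta)$.
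\end{proof}

The order of the error term cannot be improved. In $K_{d+1}$ with one liar, Theorem~\ref{thm:local} gives $\E c_v\sim d^{\alpha-1}/\Gamma(1+\alpha)$ as $d\to\infty$, whereas $g(1/d)\sim d^{\alpha-1}$.

\subsection{Viscous-Retained Democracy on Regular Networks}

For coalitions smaller than $n/d$, the error term in Theorem~\ref{thm:main} dominates. A direct count covers all sizes.

\begin{theorem}
\label{thm:all}
Let $G$ be any $d$-regular graph, let $1\le f\le n$, and put $\varepsilon=f/n$. Then
\[
\frac1e\min\{\varepsilon^{1-\alpha},\varepsilon d^\alpha\}
\le\max_{|B|=f}S(G,B)
\le20\min\Bigl\{\varepsilon^{1-\alpha},\frac{\varepsilon d^\alpha}{1-\alpha}\Bigr\}.
\]
The maximum is also at least $(1-(1-\varepsilon)^{d+1})\,\varepsilon^{1-\alpha}$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Choose $B$ uniformly among sets of size $f$. The probes are distinct, so given the exploration, $\Pr(N\ge j)\le(1-\varepsilon)^j$ for $j\le d+1$. Since $\alpha^{R_j}\one[j\le d]$ is nonincreasing in $j$, the average share is at least $\sum_{j=0}^d\varepsilon(1-\varepsilon)^j\rho_j$. Now \eqref{eq:geom} gives the last claim, which implies the displayed lower bound when $\varepsilon\ge1/(d+1)$. For smaller $\varepsilon$ we have $(1-\varepsilon)^d\ge1/e$, so the sum is at least $\varepsilon\sigma_{d+1}/e\ge\varepsilon d^\alpha/e$.

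\emph{Early captures.} Fix $B$ and an integer $J$ with $1\le J\le d/2+1$. Write $\E_v$ for expectation over the exploration from $v$. We claim that for $1\le j\le J$ and every client $x$,
\begin{equation}
\label{eq:mu}
\mu_j(x):=\sum_{v\in V}\E_v\bigl[\alpha^{R_j}\one[x_j=x]\bigr]\le e\rho_j .
\end{equation}
Condition on $(U_i)$, and let $1=t_1<\dots<t_r\le j$ be the records up to $j$. If $x_j=x$, the probes at these times form one of the $d^{r-1}$ walks of length $r-1$ ending at $x$. Starting from its first vertex, each such walk has probability at most $\prod_{i=2}^r(d-t_i+2)^{-1}$. For $2\le t\le J$ we have $d/(d-t+2)\le1+2(t-2)/d$. Averaging over the independent record indicators gives
\[
\mu_j(x)\le\alpha\prod_{t=2}^j\frac{t-1+\alpha\,(1+2(t-2)/d)}{t}
\le\rho_j\,(1+2/d)^{j-1}\le e\rho_j .
\]
A given neighbor of $x_j$ is probed next with probability at most $2/d$, and at most $fd$ directed edges end in $B$. So $\sum_v\E_v[c_v\one[N=j]]\le2ef\rho_j$. This also holds for $j=0$. The events $N<J$ thus contribute at most $2e\varepsilon\sigma_J\le7\varepsilon J^\alpha$ to the share.

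\emph{Late captures.} The events $N\ge J$ contribute at most $\rho_J$. We need a second bound for small $\varepsilon$. Suppose that at some time $j$ the leader has $m\ge1$ fresh neighbors, so that $m+j\ge d+1$. Given $\mathcal F_j$, one of the next $m$ indices is a record with probability $m/(m+j)$. By symmetry, any specified neighbor becomes the next leader with probability at most $1/(m+j)\le1/d$. Applying this at time $J$ and at each later change of leader, the next $\ell$ leaders after $x_J$ follow a specified walk with probability at most $d^{-\ell}$, given $\mathcal F_J$.

If $J\le N<\infty$, then for $\ell=R_N-R_J$ the $\ell$th leader after $x_J$ is adjacent to $B$, and $c_v=\alpha^{R_J+\ell}$. There are $fd^{\ell+1}$ walks of length $\ell+1$ ending in $B$. By \eqref{eq:mu}, the contribution to the share is at most $e\rho_J\,\varepsilon d\sum_{\ell\ge0}\alpha^\ell$. Altogether,
\[
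S(G,B)\le7\varepsilon J^\alpha+(J+1)^{\alpha-1}\min\Bigl\{1,\frac{e\varepsilon d}{1-\alpha}\Bigr\}.
\]

\emph{Choice of $J$.} Taking $J=\lfloor d/2\rfloor+1$ gives
\begin{equation}
\label{eq:small}
S(G,B)\le7\varepsilon d^\alpha+2d^{\alpha-1}\min\Bigl\{1,\frac{e\varepsilon d}{1-\alpha}\Bigr\}\le\frac{13\,\varepsilon d^\alpha}{1-\alpha}.
\end{equation}
If $\varepsilon<2/d$, use $\min\{1,y\}\le y^{1-\alpha}$ and $(e/(1-\alpha))^{1-\alpha}\le e$. The middle expression in \eqref{eq:small} is then at most $(14+2e)\varepsilon^{1-\alpha}\le20\varepsilon^{1-\alpha}$. If $\varepsilon\ge2/d$, taking $J=\lfloor1/\varepsilon\rfloor$ gives $S(G,B)\le8\varepsilon^{1-\alpha}$.
\end{proof}

For large degree we can give exact constants. For $0\le\varepsilon\le1/2$, let
\[
\Psi(\varepsilon)=\varepsilon+(1-\varepsilon)\,g\Bigl(\frac{\varepsilon}{1-\varepsilon}\Bigr)
=\frac{\varepsilon^{1-\alpha}(1-\varepsilon)^{1+\alpha}-\varepsilon^2}{1-2\varepsilon},
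\]
with the last expression read as a limit at $1/2$. Since $1-\Psi=(1-\varepsilon)(1-g)$, the function $\Psi$ increases strictly from $0$ to $(1+\alpha)/2$. Let $\varepsilon_\alpha$ be the solution of $\Psi(\varepsilon)=1/2$.

\begin{theorem}
\label{thm:break}
On every $d$-regular graph, a set of $\varepsilon n\le n/2$ liars has $S(G,B)\le\Psi(\varepsilon)+4d^{\alpha-1}$. For fixed $\alpha$ and $d\to\infty$, uniformly over $d$-regular graphs,
\[
\varepsilon_\alpha-o(1)\le\varepsilon^*(G)\le2^{-1/(1-\alpha)}+o(1),
\]
and each end is attained by a sequence of graphs. Moreover, $\E|A/n-S(G,B)|\to0$ uniformly in $G$ and $B$.
\end{theorem}

\begin{proof}
In a regular graph $\pi$ is uniform on $H$ and $\eta\le\varepsilon/(1-\varepsilon)$. Theorem~\ref{thm:main} gives the first claim, and with it the lower bound on $\varepsilon^*$. The upper bound follows from the last claim of Theorem~\ref{thm:all}.

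In the complete graph $\eta=\varepsilon+o(1)$, so Theorem~\ref{thm:main} bounds the share by $\varepsilon+(1-\varepsilon)g(\varepsilon)+o(1)=\varepsilon^{1-\alpha}+o(1)$. This attains the upper end. For the lower end, take $d$ even and $1\le b\le d$. Put a $(d-b)$-regular graph on $d$ honest clients, and join each of them to $b$ mutually nonadjacent liars. The result is $d$-regular, with $\varepsilon=b/(b+d)$. Every honest client has a fraction $b/d=\varepsilon/(1-\varepsilon)$ of liar neighbors, so the share is at least $\Psi(\varepsilon)$ by Theorem~\ref{thm:main}. Choose the least $b$ for which $\varepsilon\ge\varepsilon_\alpha$.

For concentration, let $J=\lceil d^{1/3}\rceil$ and $\tilde c_v=c_v\one[N<J]$. Then $\E|c_v-\tilde c_v|\le\rho_J\to0$. Take independent uniform clients $v,v'$ and independent copies $\omega,\omega'$ of all ranks and orderings. Let $Z$ be the set of the first $J$ probes from $v$ in $\omega$, and define $Z'$ likewise for $v'$ in $\omega'$. Let $\omega''$ agree with $\omega$ on $Z$ and with $\omega'$ elsewhere. Finding $Z$ examines only data of clients in $Z$, so $\omega''$ has the same law as $\omega$, given $v,v'$. We have $\tilde c_v(\omega'')=\tilde c_v(\omega)$, and $\tilde c_{v'}(\omega'')=\tilde c_{v'}(\omega')$ unless $Z$ meets $Z'$. Each probe in $Z'$ is conditionally uniform on at least $d-J+2$ clients. Therefore
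\[
\operatorname{Var}\Bigl(\frac1n\sum_v\tilde c_v\Bigr)\le\Pr(Z\cap Z'\ne\emptyset)\le\frac{J^2}{d-J+2}\to0 .\qedhere
\]
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{ccc}
\toprule
Viscosity $\alpha$ & Worst regular network & Best regular network\\
\midrule
$1/4$ & $0.372$ & $0.397$\\
$1/2$ & $0.228$ & $0.250$\\
$3/4$ & $0.0597$ & $0.0625$\\
\bottomrule
\end{tabular}
\caption{The limiting breakdown points $\varepsilon_\alpha$ and $2^{-1/(1-\alpha)}$, rounded.}
\label{tab:break}
\end{table}

Table~\ref{tab:break} shows how narrow the range is. By the concentration statement and Lemma~\ref{lem:records}(b), any fixed fraction of liars below $\varepsilon_\alpha$ fails to gain a majority with probability tending to one, whatever its strategy. When $1/d\ll\varepsilon\ll1$, Theorems~\ref{thm:all} and~\ref{thm:break} show that the best coalition has share $(1+o(1))\varepsilon^{1-\alpha}$ on every regular network. In that range, careful placement of the liars is asymptotically no better than random placement.

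\section{Threshold Analysis}
\label{sec:threshold}

Now suppose that the server can afford $k$ uploads. It sets its threshold so that the $k$ heaviest clients upload, breaking ties arbitrarily. The honest weight below the threshold is discarded, which helps the liars. To quantify this, we first find how weight is distributed when nobody lies.

Let $y_x$ be the inflow of $x$ in the reference forest. For $0<q\le1/2$, let $Q=\{x:u_x<q\}$. Let $h(v)$ be the number of hops from $v$ to $Q$ in that forest, with $h(v)=\infty$ if its path avoids $Q$, and put $Y_q=\sum_v\alpha^{h(v)}$.

\begin{lemma}
\label{lem:profile}
Fix $\alpha$. Along any sequence of $d$-regular graphs and values of $q$ with $dq\to\infty$,
\[
\text{(a)}\quad\frac{Y_q}{nq^{1-\alpha}}\to1\ \text{in probability},\qquad
\text{(b)}\quad\E\max_{|K|\le2qn}\sum_{x\in K}y_x=O_\alpha(nq^{1-\alpha}).
\]
\end{lemma}

\begin{proof}
Assume $dq\ge8$, and put $\nu=nq^{1-\alpha}$ and $\theta(u)=(du)^{-1/3}$. Call $x\notin Q$ \emph{good} if it has at least $du_x(1-\theta(u_x))$ better neighbors, and \emph{bad} otherwise. Given $u_x=u\ge q$, the number of better neighbors is binomial with mean $du$. By the Chernoff bound, $x$ is then bad with probability at most $\exp(-(du)^{1/3}/2)$.

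Let $y'_x$ be the part of $y_x$ that comes from paths all of whose vertices, except possibly $x$, are good. Put
\[
Y'=\sum_{x\in Q}y'_x,\qquad Y''=\sum_{x\text{ bad}}y'_x .
\]
Cutting each path at its first vertex that is not good shows that $Y'\le Y_q\le Y'+Y''$.

\emph{Step 1: moments.} Let $\kappa=\exp(6(dq)^{-1/3})$, which tends to $1$. We claim that for integers $p\ge1$ and clients $x\ne z$,
\begin{equation}
\label{eq:moments}
\E\bigl[(y'_x)^p\mid u_x=u\bigr]\le p!\,\kappa^p\max(u,q)^{-p\alpha},
\qquad
\E\bigl[y'_xy'_z\mid x,z\in Q\bigr]\le\kappa^2q^{-2\alpha}.
\end{equation}
Consider a branching process in which the children of an individual of type $u$ have types forming a Poisson process on $(\max(u,q),1)$ with intensity $\lambda(s)=1/(s(1-\theta(s)))$. Let $L(u)$ be the sum of $\alpha^{\rm depth}$ over the tree grown from a root of type $u$.

Expand $(y'_x)^p$ and $L(u)^p$ as sums over $p$-tuples of paths to the root. The union of a tuple is a rooted tree $T$ with $p$ labeled starting points, and the summand depends only on the isomorphism type of $T$. The tuples of one type correspond bijectively to the embeddings of $T$ that preserve the root and the parent relation.

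If $T$ has $\ell$ non-root vertices, it has at most $d^\ell$ embeddings in $G$ with root $x$. Fix one, and condition on all ranks. Delegations are then independent. So the probability that each non-root vertex $a$ is good and delegates to its parent $a^+$ in $T$ is at most
\[
\prod_a\frac{\lambda(u_a)}{d}\,\one\bigl[u_a>\max(u_{a^+},q)\bigr].
\]
The $\ell$ ranks $u_a$ are independent and uniform. Hence the expected number of tuples of type $T$ is at most
\[
\int\prod_a\lambda(u_a)\,\one\bigl[u_a>\max(u_{a^+},q)\bigr]\,\mathrm du_a .
\]
This is exactly their expected number in the branching process, since the factorial moment measures of a Poisson process are products of its intensity. Thus $\E[(y'_x)^p\mid u_x=u]\le\E L(u)^p$. If $x,z\in Q$ are distinct, the paths counted by $y'_x$ are disjoint from those counted by $y'_z$. The same count for pairs of paths bounds the second expectation in \eqref{eq:moments} by $(\E L(q))^2$.

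After a change of variable, the branching tree is the family tree of a population that starts with one individual and in which everyone gives birth at rate one, observed at time
\[
t(u)=\int_{\max(u,q)}^1\lambda(s)\,\mathrm ds\le\ln\frac{\kappa}{\max(u,q)} .
\]
The inequality uses $1/(1-\theta)\le1+2\theta$. Let $L_t$ be the sum of the values $\alpha^{\rm depth}$ at time $t$, and let $P(s)=s(s+1)\cdots(s+p-1)$. A birth to an individual of value $a\le1$ increases $L_t$ by $\alpha a$. By convexity, it increases $P(L_t)$ by at most $\alpha a\,(P(L_t+1)-P(L_t))$. Summing over individuals, the drift of $P(L_t)$ is at most
\[
\alpha L_t\,\bigl(P(L_t+1)-P(L_t)\bigr)=\alpha p\,P(L_t).
\]
So $e^{-\alpha pt}P(L_t)$ is a nonnegative supermartingale, and $\E L_t^p\le p!\,e^{\alpha pt}$. This proves \eqref{eq:moments}.

\emph{Step 2: part (a).} By Cauchy--Schwarz and \eqref{eq:moments},
\[
\E Y''\le\sqrt2\,\kappa\,nq^{-\alpha}\int_q^1e^{-(du)^{1/3}/4}\,\mathrm du=O\bigl(\nu/(dq)\bigr)=o(\nu).
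\]
For $j\le d$, the first probe in $Q$ is $z_{j+1}$ with probability $q(1-q)^j$. On this event $h(v)=R_j$, and the relative order of $U_1,\dots,U_j$ is still uniform. So \eqref{eq:geom} gives $\E Y_q\ge(1-o(1))\nu$, and therefore $\E Y'\ge(1-o(1))\nu$. Since $nq\ge dq\to\infty$, \eqref{eq:moments} also gives
\[
\E (Y')^2\le\kappa^2\nu^2+2\kappa^2nq^{1-2\alpha}=(1+o(1))\nu^2 .
\]
Hence $Y'/\nu\to1$ in mean square, and (a) follows.

\emph{Step 3: part (b).} Paths containing a vertex that is not good contribute at most $(Y'+Y'')/(1-\alpha)$ to $\sum_{x\in V}y_x$, again by cutting at the first such vertex. This has expectation $O_\alpha(\nu)$. For the other paths, fix an integer $p>1/\alpha$ and put $\tau=q^{-\alpha}$. Since $y\le\tau+\tau^{1-p}y^p$ for $y\ge0$, they contribute at most
\[
2qn\tau+\tau^{1-p}\sum_{x\notin Q}(y'_x)^p
\]
to the sum over any admissible $K$. By \eqref{eq:moments}, the expectation of this is at most $2\nu+p!\,\kappa^p\nu/(p\alpha-1)$.
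\end{proof}

The $k$ heaviest clients thus hold weight of order $n^\alpha k^{1-\alpha}$, and by Theorem~\ref{thm:all} a coalition of $f\ge n/d$ liars can capture weight of order $n^\alpha f^{1-\alpha}$. These balance when $f$ is proportional to $k$.

\begin{theorem}
\label{thm:threshold}
For all $\alpha,\gamma\in(0,1)$ there are constants $c_0,C_0>0$ with the following property. Take any sequence of $d$-regular graphs and budgets $k\le n$ with $kd/n\to\infty$. Far enough along the sequence:
\begin{enumerate}
\item[(a)] Every set of at most $c_0k$ liars, with any strategy, holds at most a fraction $\gamma$ of the uploaded weight with probability at least $1-\gamma$.
\item[(b)] If $C_0k\le n$, some set of at most $C_0k$ liars has a strategy that gives it at least a fraction $1-\gamma$ of the uploaded weight with probability at least $1-\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
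Put $\Lambda=n^\alpha k^{1-\alpha}$ and $q=k/(2n)$. Both $dq$ and $k$ tend to infinity.

(a) With probability tending to one, $|Q|\le k$ and, by Lemma~\ref{lem:profile}(a), $Y_q\ge\Lambda/4$. Consider a client $v$ whose first probe in $Q$ is $z_{j+1}$, so that $h(v)=R_j$. If one of $z_1,\dots,z_{j+1}$ is a liar, then $c_v\ge\alpha^{h(v)}$. Otherwise the actual path from $v$ follows the reference path up to $z_{j+1}$, which keeps at least $(1-\alpha)\alpha^{h(v)}$ of the vote. So the weight of $Q$ is at least $(1-\alpha)(Y_q-A)$. When $|Q|\le k$, the uploaded weight is at least as large.

The liars hold at most $A$. By Theorem~\ref{thm:all} and Markov's inequality, $A\le40c_0^{1-\alpha}\Lambda/\gamma$ with probability at least $1-\gamma/2$. For small enough $c_0$, this implies $A\le\gamma(1-\alpha)(\Lambda/4-A)$, as required.

(b) Put each client in $B$ independently with probability $r=C_0k/(2n)$, and let the liars boast. To the honest clients, these liars look exactly as the clients of rank below $r$ look to the rest of an honest network. So $A$ has the law of $Y_r$. By Lemma~\ref{lem:profile}(a), with probability tending to one, $|B|\le C_0k$ and $A\ge C_0^{1-\alpha}\Lambda/4$. By averaging, we can fix a set $B$ with $|B|\le C_0k$ for which the bound on $A$ still holds with probability tending to one.

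Let all liars but one delegate to the remaining liar, whose weight is then at least $\alpha A$. An honest client delegates either as in the reference forest or to a liar, so the weight of each honest $x$ is at most $y_x$. By Lemma~\ref{lem:profile}(b) and Markov's inequality, with probability at least $1-\gamma/2$, every set of at most $k$ honest clients has weight at most $C_1\Lambda/\gamma$, where $C_1$ depends only on $\alpha$. Choose $C_0$ so that $C_1/\gamma\le\gamma\alpha C_0^{1-\alpha}/4$. Then the uploaded honest weight is at most $\gamma\alpha A$. The heaviest client is a liar of weight at least $\alpha A$, and it uploads. The liars' fraction is at least $1/(1+\gamma)\ge1-\gamma$.
\end{proof}

An honest $d$-regular network has $n/(d+1)$ gurus in expectation. The hypothesis $kd/n\to\infty$ therefore says that the server pays for many more uploads than viscous democracy would use. In this range, the number of liars that the server withstands is proportional to its budget, with constants that do not depend on the network.

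\section{Future Work}
\label{sec:future}

Our adversary chooses its clients before the honest ranks are drawn. Scores in FL may persist across rounds, so it would be useful to find the breakdown point when clients are corrupted after their ranks are known. We have not determined the best constants in Theorem~\ref{thm:threshold}, nor whether the factor $1/(1-\alpha)$ in Theorem~\ref{thm:all} is needed. Finally, we do not know whether the clique remains exactly extremal for the average honest vote among $d$-regular graphs when only the average number of liar neighbors is bounded by an integer $b$.

\end{document}
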